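# The Optimal Masking Point of Multivariate Outlier Identification Rules

Claude

*Autonomous unpublished manuscript*

Becker and Gather (1999) bounded the number of outliers at which an identification rule breaks down by masking. Their theorem leaves open how far away an undetected outlier can lie before breakdown occurs. We bound the best possible value of this distance from both sides, for affine equivariant rules and $p$-variate normal samples of any size $N\ge 7p$. Suppose that a rule must, with probability at least $1-\alpha\ge .9$, leave all regular observations unflagged in the presence of up to $K<N/2$ arbitrary points, and that $k<N/2$ arbitrary points are in fact present. If $g=N-k-K>p$, then the smallest attainable median distance is

$$\sqrt{(p+\log N)\log(eN/g)}\;\binom{N-K}{k}^{1/(g-p)},$$

up to constants depending on $\alpha$ and a bounded power of $g/(g-p)$. The order is therefore exact for fixed $p$, and uniformly in $p$ if $g\ge2p$. One ellipsoidal rule attains the upper bound for all $k$. If $g\le p$, the distance is infinite.

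KEY WORDS: Breakdown point; Largest nonidentifiable outlier; Masking; Minimax bounds; Swamping.

## 1. INTRODUCTION

An outlier identification rule suffers from masking if bad observations can prevent it from flagging a distant point. For rules built from a location and a covariance estimator, the main theorem of Becker and Gather (1999) places the masking breakdown point between the breakdown points of the two estimators. With high-breakdown estimators, the unflagged points therefore stay bounded as long as fewer than $[(N-p+1)/2]$ of the $N$ observations are bad. Here $[x]$ denotes the integer part. The theorem gives no value for the bound, and the value matters.

*Example 1.* Each of the following rows could be a sample of size 11 from $\mathrm N(0,1)$:

$$\begin{array}{rrrrrrrrrrr}-1.5&-1.1&-.7&-.4&-.2&.1&.3&.6&.8&1.2&1.5\\-1.6&-1.0&-.6&-.3&-.01&.01&.2&.5&.9&1.3&1.8\end{array}$$

The gap of $.02$ in the second row is not unusual, since the expected number of pairs this close is about $.6$. Multiply the second row by 150. It then shares the values $\pm1.5$ with the first row, and the two rows merge into a dataset of size 20. This dataset can be read as a sample from $\mathrm N(0,1)$ with nine bad points, or as a sample from $\mathrm N(0,150^2)$ with nine bad points. A rule that spares the regular observations under the second reading accepts the value 270 under the first. Yet nine bad points out of 20 are below the breakdown point.

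Davies and Gather (1993) introduced the size of the largest nonidentifiable outlier as a criterion for univariate rules. For multivariate rules, Becker and Gather (1998) studied the maximum asymptotic bias, and Becker and Gather (2001) compared particular rules by simulation. Later work on masking and swamping has mainly concerned breakdown points (Costa and Hennig 2026; Dang and Serfling 2010; Serfling and Wang 2014; Wang and Serfling 2018). Minimax rates for robust covariance estimation are known for contamination fractions bounded away from $1/2$ (e.g., Chen, Gao, and Ren 2018). Rates near $1/2$ are known for the mean (Chen, Sridharan, and Steurer 2024; Peng and Neykov 2026). To our knowledge, no finite-sample bounds on the best possible masking behavior up to the breakdown point have been published. We give such bounds for affine equivariant rules in the normal model with $N\ge7p$.

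In higher dimensions, the close pair of Example 1 becomes a subset lying close to a hyperplane. The flattest subsets of a random sample have been studied in frame theory by Wang (2014), Shmalo (2026), Häggblom (2026), and Wen, Häggblom, and Yang (2026), and the binomial coefficient in our bounds is familiar from that work. For a lower bound on masking, however, the existence of a flat subset is not enough. The subset must also be an exact affine image of a widely spread part of a second normal sample. Constructing such a pair of samples is the main step of our proof.

Section 2 defines the masking radius and the protection against swamping that we require. Section 3 gives an identifier, an upper bound for its masking radius, a lower bound for all competitors, and the consequences for the masking breakdown point. The proofs are collected in the Appendix.

## 2. OUTLIER IDENTIFICATION WITH CONTROLLED SWAMPING

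A sample $\underline x_N=(\underline x_n^r,\underline x_k^0)$ consists of $n=N-k$ regular observations, iid according to $\mathrm N(\boldsymbol\mu,\boldsymbol\Sigma)$, and $k$ added points. The added points are arbitrary and may depend on the regular ones. For a positive definite matrix $\mathbf S$, write $\|\mathbf x\|_{\mathbf S}=(\mathbf x^T\mathbf S^{-1}\mathbf x)^{1/2}$. A sample is *in general position* if no hyperplane contains more than $p$ of its points.

An *identifier* assigns to each sample a proper subset $\mathrm{OR}(\underline x_N)$ of $\mathbb R^p$, whose points are declared outlying. Throughout, identifiers are affine equivariant, do not depend on the order of the observations, and are such that $\{(\underline x_N,\mathbf x):\mathbf x\in\mathrm{OR}(\underline x_N)\}$ is a Borel set. The events considered below are then universally measurable. Becker and Gather (1999) treated the *ellipsoidal* identifiers

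$$\mathrm{OR}(\underline x_N)=\{\mathbf x:\|\mathbf x-\mathbf m\|_{\mathbf S}^2\ge c_N\},$$

where $\mathbf m$ and $\mathbf S$ are estimators of location and scatter.

The *masking radius* at the regular sample $\underline x_n^r$ is

$$\rho_k=\sup\{\|\mathbf x-\boldsymbol\mu\|_{\boldsymbol\Sigma}:\ \mathbf x\notin\mathrm{OR}(\underline x_n^r,\underline x_k^0)\text{ for some }\underline x_k^0\}.$$

The masking point of Becker and Gather, for unrestricted added points, is $\beta^M=P(\chi_p^2>\rho_k^2)$. Breakdown by masking means $\rho_k=\infty$. With $N$ held fixed, the *masking breakdown point* is the smallest fraction $k/N$ at which this happens. If the added points are confined to a given outlier region, the radius can only decrease. Our upper bound thus covers that case too, whereas our lower bound uses unrestricted added points.

For an ellipsoidal identifier, let $b_k$ and $s_k$ be the suprema over $\underline x_k^0$ of $\|\mathbf m-\boldsymbol\mu\|_{\boldsymbol\Sigma}$ and of $(c_N\lambda_{\max}(\boldsymbol\Sigma^{-1}\mathbf S))^{1/2}$. Looking at the center and the longest axis of the ellipsoid gives

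$$\max\{b_k,s_k\}\le\rho_k\le b_k+s_k .$$

This elementary relation underlies the known breakdown results, which describe when $\rho_k$ is finite. We ask how small it can be.

The question requires a normalization, since a rule that flags nearly everything has a small radius. We call an identifier *$K$-protected at level $\alpha$* if, for each $j=0,\dots,K$,

$$P\big(\text{for all }\underline x_j^0,\text{ no point of }\underline X^r_{N-j}\text{ lies in }\mathrm{OR}(\underline X^r_{N-j},\underline x_j^0)\big)\ge1-\alpha. \tag{1}$$

For $K=0$, this is the normalizing condition of Becker and Gather, written as an inequality. For $K>0$, it also excludes swamping by up to $K$ bad points.

## 3. RELATIONS BETWEEN THE NUMBER OF OUTLIERS AND THE MASKING RADIUS

Our bounds hold under the conditions

$$N\ge7p,\qquad 0\le k,K<N/2,\qquad k+K<N-p. \tag{2}$$

Put

$$n'=N-K,\qquad g=N-k-K,\qquad d=g-p,\qquad u=g/d,\qquad L=\sqrt{p+\log N},$$

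and

$$R=L\,\sqrt{\log(eN/g)}\;\binom{N-K}{k}^{1/d}.$$

Here $L$ is the order of the largest distance in a clean sample. Two readings of a dataset, one with $k$ and one with $K$ bad points, share at least $g$ regular observations.

We first define an identifier $\mathrm{OR}_K$, which depends on $K$ and $\alpha$ but not on $k$. For an index set $I$, let $\bar{\mathbf x}_I$ be the mean of the corresponding observations and $\mathbf S_I$ their covariance matrix with divisor $|I|$. The construction looks for subsets all of whose large parts behave alike. This is the idea of resilience of Steinhardt, Charikar, and Valiant (2018), used here in an affine invariant form.

*Step 1: Observations that must be kept.* For an index set $A$ of size $n'$, let

$$D(A)=\max_{I\subseteq A,\ j=|I|>p}\ \max_{i\in A}\ \frac{j-p}{j}\binom{n'}{j}^{-1/(j-p)}\|\mathbf x_i-\bar{\mathbf x}_I\|_{\mathbf S_I},$$

with $D(A)=\infty$ if one of these $\mathbf S_I$ is singular. Let $t_\alpha$ be the $(1-\alpha/2)$ quantile of $D$ for $n'$ iid normal observations. Let $\mathcal P$ be the union of all $A$ with $D(A)\le t_\alpha$.

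*Step 2: Two candidate halves.* Put $h=[N/2]+1$ and $q=\lceil N/6\rceil$. The *score* of an index set $H$ of size $h$ is the smallest $\kappa\ge1$ such that

$$\mathbf S_H\preceq\kappa^2\mathbf S_I\ \text{ for all }I\subseteq H,\ |I|=q,\qquad \|\mathbf x_i-\bar{\mathbf x}_H\|_{\mathbf S_H}\le\kappa L\ \text{ for all }i\in H.$$

The score is infinite if $\mathbf S_H$ is singular or no such $\kappa$ exists. A pair $(H_1,H_2)$ is *leading* if $H_1$ has minimal score and $H_2$ has minimal score among the sets $H$ of finite score with $|H\cap H_1|<q$. If there is no such set, we take $H_2=H_1$.

*Step 3: The ellipsoid.* Let "ave" denote the average over all leading pairs, and let a maximum over the empty set be 0. Since $h>N/2$, the set $H_1\cap H_2$ is never empty. Define

$$\mathbf m=\operatorname{ave}\,\bar{\mathbf x}_{H_1\cap H_2},\qquad r(H)=1+\max_{i\in\mathcal P}\|\mathbf x_i-\mathbf m\|_{\mathbf S_H},$$

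$$\mathbf S^{-1}=\operatorname{ave}\,\frac12\left(\frac{\mathbf S_{H_1}^{-1}}{r(H_1)^2}+\frac{\mathbf S_{H_2}^{-1}}{r(H_2)^2}\right),\qquad \mathrm{OR}_K=\{\mathbf x:\|\mathbf x-\mathbf m\|_{\mathbf S}\ge1\}.$$

If all scores are infinite, put $\mathrm{OR}_K=\emptyset$. As $q>p$, this cannot happen when more than half of the observations are in general position.

**Theorem 1.** Assume (2), and let $\alpha,\eta\in(0,1)$. The identifier $\mathrm{OR}_K$ is $K$-protected at level $\alpha$. Its masking radius $\rho_k$ is finite at every regular sample in general position, and

$$P(\rho_k\le C\,u\,R)\ge1-\eta,$$

where $C$ depends only on $\alpha$ and $\eta$.

The next theorem shows that no identifier, ellipsoidal or not, does essentially better.

**Theorem 2.** Assume (2), and let $\alpha\le.1$. There is an absolute constant $c>0$ such that every identifier that is $K$-protected at level $\alpha$ satisfies

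$$P(\rho_k\ge c\,u^{-5/2}R)>1/2.$$

If (1) is weakened to require only that at least half of the regular observations are not flagged, then still $P(\rho_k\ge c\,u^{-2}R/L)>1/2$.

By the last statement, the growth of $R$ near breakdown is not caused by our insisting on every regular observation. Now let $\rho^*$ be the infimum of the median of $\rho_k$ over all identifiers that are $K$-protected at level $\alpha$.

**Corollary 1.** Under the conditions of Theorem 2,

$$c\,u^{-5/2}R\le\rho^*\le C\,u\,R,$$

where $C$ depends only on $\alpha$. Moreover, $u\le p+1$ and $u\le\max\{7,\log(R/L)\}$.

Only the last inequality needs an argument. If $g\ge N/6$, then $p/g\le6/7$ and $u\le7$. Otherwise $n'>3g$, so that $R/L\ge\binom{n'}{g}^{1/d}\ge3^u$.

Thus $R$ is the exact order of $\rho^*$ for fixed $p$, over the whole range (2). It is also the exact order, with constants free of $p$, whenever $g/p$ is bounded away from 1. In the remaining window, the two bounds differ by at most a power of $\log(R/L)$. We have not determined the exact power of $u$ there.

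The conditions on $k$ in (2) cannot be relaxed.

**Corollary 2.** Let $N\ge7p$, $K<N/2$, and $\alpha\in(0,1)$. At regular samples in general position, the largest masking breakdown point of an identifier that is $K$-protected at level $\alpha$ is

$$\frac{\min\{[(N+1)/2],\ N-p-K\}}{N},$$

and $\mathrm{OR}_K$ attains it.

An affine equivariant covariance estimator has breakdown point at most $[(N-p+1)/2]/N$ (Davies 1987). For $N\ge7p$ and any $K\le[(N-p-1)/2]$, Theorem 1 therefore covers every $k$ for which the theorem of Becker and Gather can exclude breakdown. For $K=0$ and $p\ge2$, the value in Corollary 2 exceeds the upper bound $(N-p+1)/(2N)$ of their Corollary 1. That bound rests on a bound for location estimators that needs a side condition; Rousseeuw (2005) gave such a condition.

*Example 2.* Fix $\alpha\le.1$ and assume (2). Corollary 1 separates several situations that the breakdown point does not distinguish.

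(a) If $k+K\le5N/6$, then $\rho^*$ is of order $\sqrt{p+\log N}$, as for clean data with known parameters. This includes all $k<N/2$ under the original normalization $K=0$.

(b) If $p$ is fixed and $g\ge\log N$, then $\rho^*$ is of order $(N/g)\sqrt{\log N\,\log(eN/g)}$.

(c) If $p$ and $d$ are fixed, then $\rho^*$ is of order $N^{1+p/d}\log N$. For $d=1$, one point before breakdown, this is $N^{p+1}\log N$. Example 1 is the case $p=d=1$.

(d) If $N/p$ is fixed and $k=K=(N-p-1)/2$, then $\rho^*$ equals $\binom{(N+p+1)/2}{p+1}$ up to a factor polynomial in $N$. It grows exponentially with the dimension.

*Example 3.* The bushfire data examined by Becker and Gather have $N=38$ and $p=5$, so that high-breakdown estimators tolerate 16 bad points. Table 1 gives the binomial factor of $R$ for $K=16$. It illustrates the growth only, because the constants in our bounds are not optimized.

*Table 1. The Factor $\binom{N-K}{k}^{1/d}$ for $N=38$, $p=5$, $K=16$*

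| $k$ | 4 | 8 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|
| Factor | 2.0 | 4.1 | 14.5 | 26.6 | 68.4 | 413 | 74,613 |

In summary, for $N\ge7p$ masking and swamping can be controlled together at a constant cost while $k+K\le5N/6$. Close to the boundary $k+K=N-p$, a finite masking radius may be too large to be useful, whichever rule is chosen. The identifier $\mathrm{OR}_K$ serves to establish what is attainable. It enumerates subsets, and we make no claim about its efficient computation.

## APPENDIX: PROOFS

By equivariance, we take $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Sigma=\mathcal I$. We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard normal density, $Z,Z'$ for independent standard normal variables, and

$$B=\binom{n'}{g}=\binom{N-K}{k}.$$

The letters $C$ and $c$ denote positive constants that may change from line to line. In the proof of Theorem 1 they may depend on $\alpha$ and $\eta$. Elsewhere they are absolute. From $N\ge7p$ we have

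$$\frac{j}{j-p}\le7\quad\text{and}\quad\binom Nj^{1/(j-p)}\le2^{42}\qquad\text{for }N/6\le j\le N. \tag{A.1}$$

### Proof of Theorem 1

**Lemma 1.** For $n\le N$ iid standard normal vectors, the following holds with probability at least $1-\eta$. We have $\max_i|\mathbf x_i|\le CL$, and for all $I$ with $j=|I|>p$,

$$\lambda_{\max}(\mathbf S_I)\le C\log\frac{eN}{j},\qquad\lambda_{\min}(\mathbf S_I)^{-1/2}\le C\,\frac{j}{j-p}\binom nj^{1/(j-p)}.$$

*Proof.* The first claim follows from $P(|\mathbf x_i|>\sqrt p+x)\le e^{-x^2/2}$. The matrix $j\mathbf S_I$ is distributed as $\mathbf G^T\mathbf G$, where $\mathbf G$ is a $(j-1)\times p$ standard normal matrix. The extreme singular values of $\mathbf G$ satisfy, for $x>0$,

$$P(\sigma_{\max}>2\sqrt j+x)\le e^{-x^2/2},\qquad P(\sigma_{\min}\le x)\le\Big(\frac{e\sqrt j\,x}{j-p}\Big)^{j-p}.$$

For the first inequality, see Davidson and Szarek (2001, thm. II.13). The second is due to Chen and Dongarra (2005); see Halko, Martinsson, and Tropp (2011, prop. A.3). For $p=1$, it follows from the Chernoff bound $P(\chi^2_l\le x^2)\le(ex^2/l)^{l/2}$.

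There are $\binom nj\le(eN/j)^j$ sets of size $j$. Taking $x^2=2j(\log(eN/j)+C')$ in the first inequality gives a total failure probability of at most $\sum_{j\ge1}e^{-C'j}$ for the largest eigenvalues. By the second inequality, the claim on the smallest eigenvalues fails with probability at most $\sum_{j>p}(e/C)^{j-p}$. Both sums are small for large constants. ∎

*Protection.* The scores and the numbers $D(A)$ and $r(H)$ are affine invariant, so $\mathrm{OR}_K$ is affine equivariant. By the definition of $r(H)$, no observation with index in $\mathcal P$ is flagged. If at most $K$ points are added, the regular observations can be covered by two fixed sets of $n'$ regular observations, because $n'>N/2$. With probability at least $1-\alpha$, both sets have $D\le t_\alpha$. This event does not involve the added points, which proves (1).

*Comparison of two halves.* Let $G$ be a fixed set of $h$ regular observations, with score $\kappa$. In general position, $\kappa<\infty$. Call a set $H$ of size $h$ *good* if its score is at most $\kappa$ and $|H\cap G|\ge q$.

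For a good $H$, choose $I\subseteq H\cap G$ of size $q$. We have $q\mathbf S_I\preceq h\mathbf S_H$, $q\mathbf S_I\preceq h\mathbf S_G$, and $h\le4q$. Hence

$$\mathbf S_H\preceq4\kappa^2\mathbf S_G,\qquad\mathbf S_G\preceq4\kappa^2\mathbf S_H. \tag{A.2}$$

For $i\in H$ and $i_0\in I$, it follows that

$$\|\mathbf x_i-\bar{\mathbf x}_G\|_{\mathbf S_G}\le2\kappa\|\mathbf x_i-\mathbf x_{i_0}\|_{\mathbf S_H}+\kappa L\le5\kappa^2L. \tag{A.3}$$

Every leading pair contains a good set. Indeed, $H_1$ has score at most $\kappa$. If it is not good, then $|G\cap H_1|<q$, so $G$ competes in the choice of $H_2$. Then $H_2$ has score at most $\kappa$ and $|H_1\cap H_2|<q$. The sizes of the three pairwise intersections of $G,H_1,H_2$ sum to at least $3h-N>N/2$. One of them is therefore at least $q$, and it must be $|G\cap H_2|$.

*The radius.* Put $\lambda_+=\lambda_{\max}(\mathbf S_G)^{1/2}$, $\lambda_-=\lambda_{\min}(\mathbf S_G)^{1/2}$, and $V=\max_{i\in\mathcal P}|\mathbf x_i|$. Each $H_1\cap H_2$ lies in a good set, so (A.3) gives

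$$|\mathbf m|\le|\bar{\mathbf x}_G|+5\kappa^2L\lambda_+. \tag{A.4}$$

By (A.2), each good $H$ has $r(H)\le r_0:=1+2\kappa(V+|\mathbf m|)/\lambda_-$. Keeping only a good member of each pair yields $\mathbf S^{-1}\succeq\mathbf S_G^{-1}/(8\kappa^2r_0^2)$. Every point $\mathbf x\notin\mathrm{OR}_K$ thus satisfies

$$|\mathbf x|\le|\mathbf m|+3\kappa\lambda_+r_0. \tag{A.5}$$

A set $A$ of size $n'$ contains at least $n'-k=g$ regular observations. By the definition of $D$,

$$V\le\max_I\big\{|\bar{\mathbf x}_I|+t_\alpha\,u\,B^{1/d}\lambda_{\max}(\mathbf S_I)^{1/2}\big\}, \tag{A.6}$$

where $I$ runs over the sets of $g$ regular observations. Together, (A.4)–(A.6) bound $\rho_k$ by a finite function of the regular sample.

Lemma 1, applied to $n'$ observations with $\alpha/2$ in place of $\eta$, gives $t_\alpha\le CL$. On the event of Lemma 1 for the regular sample, (A.1) shows that $\kappa$, $\lambda_+$, and $1/\lambda_-$ are at most $C$. On this event, $|\mathbf m|\le CL$ and $V\le CuR$. Hence $\rho_k\le CuR$. ∎

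### Proof of Theorem 2

Let $N_0$ be a sufficiently large absolute constant. Suppose first that $g\ge N/6$ or $N<N_0$. Then $R\le CL$, by (A.1) in the former case. Add $k$ further iid normal points to the regular sample. By (1) with $j=0$, none of the $N$ points is flagged with probability at least $.9$. Their largest norm is at least $cL$ with probability at least $.9$, which proves the first claim. For the second claim, Markov's inequality shows that, with probability at least $.9$, fewer than half of the points have norm at most $.05$.

From now on, let $g<N/6$ and $N\ge N_0$. Then $n>3g$ and $\nu:=n'-1\ge3g$.

Call a sample $\underline a$ of size $n'$ *safe* if none of its points is flagged, whichever $K$ points are added. Let $\underline a$ be safe, let $T$ be a nonsingular affine map, and suppose that $T\underline a$ shares $g$ points with $\underline x_n^r$. Merging the two samples along these points gives a sample of size $n+n'-g=N$. It arises from $\underline x_n^r$ by adding $k$ points, and from the safe sample $T\underline a$ by adding $K$ points. Hence

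$$\rho_k\ge\max_i|T\mathbf a_i|. \tag{A.7}$$

Merging two affinely related samples is the classical argument for breakdown bounds (Davies 1987). There at most $p$ points are shared. The following lemma allows us to share $g>p$ points.

**Lemma 2.** There are a number $\varepsilon\in(0,1)$ with $\varepsilon\le Cu^2B^{-1/d}$, a random sample $\underline a=(\mathbf a_0,\dots,\mathbf a_\nu)$, a random nonsingular affine map $T_0$ with first coordinate $f$, and random vectors $\mathbf y_1,\dots,\mathbf y_g$ with the following properties.

(a) With respect to the law $P_0$ of $n'$ iid standard normal vectors, $\underline a$ has a density $\Lambda$ with $E_0\Lambda^2\le2$.

(b) The $\mathbf y_i$ are iid standard normal vectors conditioned to have first coordinate in $[-\varepsilon,\varepsilon]$. With probability at least $.99$, they are $g$ of the points of $T_0\underline a$.

(c) With probability at least $.99$, we have $\max_i|f(\mathbf a_i)|\ge cLu^{-1/2}$, and fewer than $n'/2$ points satisfy $|f(\mathbf a_i)|\le.1$.

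We first finish the proof of the theorem. Put

$$\sigma^2=1+\log\frac{n}{3g}\ \ge\ \frac13\log\frac{eN}{g}.$$

Let $T_1$ multiply the first coordinate by $\sigma/\varepsilon$, and let $F$ be the law of $T_1\mathbf y_1$. The density of $F$ with respect to $\mathrm N(\mathbf 0,\mathcal I)$ depends only on the first coordinate $x$ and vanishes for $|x|>\sigma$. Because $\sigma>\varepsilon$ and $P(|Z|\le\varepsilon)\ge2\varepsilon\varphi(\varepsilon)$, for $|x|\le\sigma$ it equals

$$\frac{\varepsilon\,\varphi(\varepsilon x/\sigma)}{\sigma P(|Z|\le\varepsilon)\,\varphi(x)}\le\frac{\varepsilon\,\varphi(\varepsilon)}{\sigma P(|Z|\le\varepsilon)\,\varphi(\sigma)}\le\frac1{2\varphi(\sigma)}.$$

Thus $\mathrm N(\mathbf 0,\mathcal I)$ is a mixture in which $F$ has weight $2\varphi(\sigma)\ge.48\sqrt{3g/n}$.

Generate an infinite iid sequence from this mixture, and take its first $n$ members as the regular sample. The number of these drawn from $F$ is binomial, with mean at least $.48\sqrt{3gn}\ge\max\{1.4g,\,.48\sqrt N\}$. By Chebyshev's inequality, it is at least $g$ with probability at least $.99$.

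The first $g$ members of the sequence drawn from $F$ have the same joint law as $(T_1\mathbf y_1,\dots,T_1\mathbf y_g)$. We can therefore couple the two constructions so that these tuples coincide, by making the constructions conditionally independent given the tuple. With probability at least $.98$, the sample $T_1T_0\underline a$ then shares $g$ points with the regular sample.

Let $\alpha'\le.1$ be the $P_0$ probability that a sample is not safe. By (a) and the Cauchy–Schwarz inequality, $\underline a$ fails to be safe with probability at most $\alpha'+\sqrt{\alpha'(1-\alpha')}\le.4$. By (A.7) and (c), with probability at least $.57$,

$$\rho_k\ge\frac\sigma\varepsilon\max_i|f(\mathbf a_i)|\ge c\,u^{-5/2}R.$$

For the second claim, call a sample safe if at least half of its points always remain unflagged. By (c), one unflagged point of $T_1T_0\underline a$ then has $|f(\mathbf a_i)|>.1$. The same argument gives $\rho_k\ge.1\,\sigma/\varepsilon\ge c\,u^{-2}R/L$. ∎

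### Proof of Lemma 2

Put $M=\nu/g\ge3$, $w=M^{p/d}$, and $B_0=\binom\nu g$. Then

$$M^u=Mw,\qquad u\le1+\log w,\qquad M^g\le B_0\le(eM)^g,\qquad B_0\le B\le\tfrac32B_0. \tag{A.8}$$

We specify $\varepsilon$ through $\pi:=P(|Z|\le\varepsilon)$. We will always have $\pi\le2/3$, so that $\varepsilon<1$ and $\varepsilon\le3\pi$.

Let $\mathbf a_0$ be standard normal. Choose, as a measurable function of $\mathbf a_0$, an orthonormal basis with first vector $\mathbf a_0/|\mathbf a_0|$. The other points are specified by their coordinates in this basis, independently of $\mathbf a_0$. Under $P_0$, too, these coordinates are independent of $\mathbf a_0$, and they are iid standard normal. We distinguish two cases according to an absolute constant $w_0\ge e^{10}$, which is chosen last.

**Case 1: $w\le w_0$.** Let $\mathbf a_1,\mathbf a_2,\dots$ be iid standard normal, so that $\Lambda=1$. Let $T_0$ be the coordinate map, and put $\pi=\min\{2/3,\,200/M\}$. Let the $\mathbf y_i$ be the first $g$ of the vectors $T_0\mathbf a_1,T_0\mathbf a_2,\dots$ with first coordinate in $[-\varepsilon,\varepsilon]$.

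The number of such vectors among the first $\nu$ is binomial with mean at least $\max\{2g,400\}$. Chebyshev's inequality gives (b). Since $f(\mathbf a_0)=|\mathbf a_0|$ and the other $f(\mathbf a_i)$ are iid standard normal, (c) holds. By (A.8), $B^{1/d}\le\frac32e^uMw\le\frac32ew_0^2M$, so $\varepsilon\le CB^{-1/d}$.

**Case 2: $w>w_0$.** For $p\ge2$, write the coordinates of a point as $(t,\mathbf z)\in\mathbb R\times\mathbb R^{p-1}$, and put $\mathbf b=(1,t)$ and $l=2$. For $p=1$, let $\mathbf z$ be the only coordinate, and put $t=0$, $\mathbf b=1$, and $l=1$. Let $\tau=\tau_0u^{-1/2}$, where $\tau_0\le1/4$ is an absolute constant fixed below.

Draw $\vartheta=(I,\mathbf v,\boldsymbol\theta)$ with independent and uniformly distributed components: a set $I\subseteq\{1,\dots,\nu\}$ of size $g$, a unit vector $\mathbf v\in\mathbb R^{p+1-l}$, and $\boldsymbol\theta\in[-\tau,\tau]^l$. Put

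$$f=\mathbf v^T\mathbf z-\boldsymbol\theta^T\mathbf b,\qquad\gamma_i=\begin{cases}1,&i\in I,\\-g/(\nu-g),&i\notin I,\end{cases}\qquad\psi_i=\gamma_i\,\boldsymbol\theta^T\mathbf b_i.$$

The remaining coordinates of $T_0$ are, for $p\ge2$, the variable $t$ and orthonormal coordinates of the part of $\mathbf z$ orthogonal to $\mathbf v$. For $i=1,\dots,\nu$, draw these remaining coordinates iid standard normal, and put

$$\mathbf v^T\mathbf z_i=\psi_i+U_i.$$

Here the $U_i$ are further independent standard normal variables, conditioned on $|U_i|\le\varepsilon$ for $i\in I$. The points in $I$ thus lie close to the hyperplane $f=0$. The other points are shifted in the opposite direction, so that $\sum_i\gamma_i=0$. This balance is needed for (a).

*Properties (b) and (c).* For $i\in I$, we have $f(\mathbf a_i)=U_i$. So (b) holds for the vectors $T_0\mathbf a_i$, $i\in I$.

For the $\nu-g\ge N/4$ indices $i\ge1$ outside $I$, the $f(\mathbf a_i)$ are independent normal variables with variance 1, given $\vartheta$ and the $t_i$. Each lies in $[-x,x]$ with probability at most $P(|Z|\le x)$. With probability tending to 1 as $N\to\infty$, their largest absolute value exceeds $c\sqrt{\log N}$, and at most $n'/10$ of them lie in $[-.1,.1]$. For $p\ge2$, we also have $f(\mathbf a_0)=-\theta_1-\theta_2|\mathbf a_0|$, so

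$$P\big(|f(\mathbf a_0)|\le x\mid\mathbf a_0\big)\le x/(\tau|\mathbf a_0|).$$

Thus $|f(\mathbf a_0)|\ge c\tau\sqrt p$ with probability at least $.995$. As $g<n'/3$, (c) follows.

*The second moment.* It remains to choose $\pi$ and to prove (a). We use the second-moment method for mixtures, as applied to spiked covariance models by, among others, Perry, Wein, Bandeira, and Moitra (2018). The density $\Lambda$ is the average over $\vartheta$ of

$$\Lambda_\vartheta=\prod_{i=1}^\nu\exp(\psi_i\mathbf v^T\mathbf z_i-\psi_i^2/2)\ \prod_{i\in I}\pi^{-1}1\{|\mathbf v^T\mathbf z_i-\psi_i|\le\varepsilon\}.$$

Hence $E_0\Lambda^2=E(\Lambda_\vartheta\Lambda_{\vartheta'})$, where $\vartheta'$ is an independent copy of $\vartheta$ and the sample has law $P_0$. Put

$$r=\mathbf v^T\mathbf v',\qquad s=\sqrt{1-r^2},\qquad J=|I\cap I'|,\qquad\bar J=EJ=g/M.$$

For $p>l$, the variable $s^2$ has the beta distribution with parameters $(p-l)/2$ and $1/2$. This distribution is stochastically larger than the one with parameters $(p-l)/2$ and 1. So, trivially also for $p=l$,

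$$P(s<x)\le x^{p-l},\qquad0<x\le1. \tag{A.9}$$

The moment-generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding 1963, thm. 4). Also, $g/p=1+\log M/\log w\le M^{.1}$. Thus

$$Ee^{\lambda J}\le\exp\{\bar J(e^\lambda-1)\}\quad(\lambda\in\mathbb R),\qquad\bar J\le pM^{-.9}. \tag{A.10}$$

We now integrate $\Lambda_\vartheta\Lambda_{\vartheta'}$ over the $\mathbf z_i$. The exponential factors shift $\mathbf z_i$ by $\psi_i\mathbf v+\psi_i'\mathbf v'$ and leave the factor $\exp(r\psi_i\psi_i')$. An index in $I\setminus I'$ contributes in addition $P(|Z+r\psi_i'|\le\varepsilon)/\pi\le1$, and similarly for $I'\setminus I$. The integral is therefore at most

$$\exp\Big(r\sum_i\psi_i\psi_i'\Big)\prod_{i\in I\cap I'}A_i, \tag{A.11}$$

where, with probabilities taken over $Z$ and $Z'$ only,

$$A_i=\pi^{-2}P\big(|Z+r\psi_i'|\le\varepsilon,\ |rZ+sZ'+r\psi_i|\le\varepsilon\big).$$

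We have two bounds for these factors:

$$A_i\le\frac1{\max\{\pi,s\}},\qquad A_i\le\frac1\pi P\big(|sZ'+r(\boldsymbol\theta-r\boldsymbol\theta')^T\mathbf b_i|\le2\varepsilon\big). \tag{A.12}$$

The first follows by conditioning on $Z$, since $P(|sZ'+x|\le\varepsilon)\le\min\{1,\pi/s\}$ for every $x$. For the second, subtract $r$ times the first constrained variable from the second one, and note that the difference is independent of $Z$.

Let $J_0=p/2$ if $p\ge p_0$ and $J_0=0$ otherwise, where $p_0$ is an absolute constant. We split the expectation of (A.11) into the parts $J\le J_0$, $J_0<J\le p$, and $J>p$.

*The part $J\le J_0$.* By (A.12) and Hölder's inequality, this part is at most

$$\Big(E\exp\Big(3r\sum_i\psi_i\psi_i'\Big)\Big)^{1/3}\big(Es^{-3J_0/2}\big)^{2/3}. \tag{A.13}$$

For $p<p_0$, the second factor is 1. In terms of the beta function,

$$Es^{-3p/4}=\frac{\mathrm B(p/8-1,1/2)}{\mathrm B(p/2-1,1/2)}\to2\qquad(p\to\infty).$$

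As $2^{2/3}<1.6$, we can fix $p_0$ so that the second factor is always at most $1.6$.

For the first factor, write $\psi_i\psi_i'=\gamma_i\gamma_i'\zeta_i$. Given $\vartheta$ and $\vartheta'$, the $\zeta_i$ are iid, their law depends only on $\boldsymbol\theta$ and $\boldsymbol\theta'$, and $|\zeta_i|\le2\tau^2(1+t_i^2)$. Taylor's formula gives, conditionally,

$$Ee^{x\zeta_i}\le\exp(xE\zeta_i+C\tau^4x^2),\qquad|x|\le3.$$

A direct calculation, using $\nu\ge3g$, shows that

$$\sum_i\gamma_i\gamma_i'=\Big(\frac{\nu}{\nu-g}\Big)^2(J-\bar J),\qquad\sum_i(\gamma_i\gamma_i')^2\le J+3\bar J.$$

The conditional expectation of $\exp(3r\sum_i\psi_i\psi_i')$ is thus at most $\exp\{\lambda(J-\bar J)+C\tau^4r^2\bar J\}$, where $\lambda$ depends only on $(r,\boldsymbol\theta,\boldsymbol\theta')$ and $|\lambda|\le C\tau^2|r|$. Averaging over $J$ with (A.10) gives at most $\exp(C\tau_0^4\,p\,r^2)$.

The moments of $(p+1-l)r^2$ are at most those of $Z^2$, and $p\le2(p+1-l)$. So the remaining expectation is at most $E\exp(2C\tau_0^4Z^2)$. We fix $\tau_0$ so small that the first factor in (A.13) is at most $1.1$. This part then contributes at most $1.76$.

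*A bound for the other parts.* Put $\boldsymbol\Delta=\boldsymbol\theta-r\boldsymbol\theta'$, so that $|\boldsymbol\Delta|\le1$. We bound $\exp(r\psi_i\psi_i')$ by the weight $\exp\{2\tau^2|\gamma_i|(1+t_i^2)\}$. This weight has expectation at most $\exp(5\tau^2|\gamma_i|)$. Since $\sum_i|\gamma_i|=2g$, the product of these expectations is at most $\exp(10\tau_0^2d)\le e^d$.

For $p\ge2$, the normalized weight turns $t_i$ into a centered normal variable with variance at least 1. So, for every $p$, the variable $sZ'+r\boldsymbol\Delta^T\mathbf b_i$ is normal under the weighted law, with second moment at least $r^2|\boldsymbol\Delta|^2$. Any normal variable $Y$ satisfies $P(|Y|\le x)\le Cx/(EY^2)^{1/2}$. For $|r|\ge1/2$, the second bound in (A.12) therefore shows that the weighted mean of $A_i$ is at most $C_0/|\boldsymbol\Delta|$, with an absolute constant $C_0\ge2$. For $|r|<1/2$, the first bound gives the same conclusion.

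The average of (A.11) over the $t_i$ is thus at most $e^dW^J$, where

$$W=\min\{1/\pi,\ 1/s,\ C_0/|\boldsymbol\Delta|\}$$

is independent of $J$. By (A.9) and the uniform distribution of $\boldsymbol\theta$, for $x\ge1$,

$$P(W>x)\le x^{-(p-l)}\Big(\frac{C_0}{\tau x}\Big)^l\le C_0^2\tau^{-2}x^{-p}.$$

Hence $EW^j\le1+jC_0^2\tau^{-2}\int_1^{1/\pi}x^{j-p-1}dx$. For $j\le g$, we have $j\tau^{-2}\le\tau_0^{-2}u^2d$. So there is an absolute constant $C_1\ge1$ such that

$$e^dEW^j\le(C_1u^2)^d\times\begin{cases}\log(e/\pi),&j\le p,\\ \pi^{-(j-p)},&p<j\le g.\end{cases} \tag{A.14}$$

All estimates so far hold for every $\pi\le2/3$. We now choose

$$\pi=30\,C_1u^2B_0^{-1/d}.$$

By (A.8), $\pi\le30C_1u^2/(Mw)$ and $u\le1+\log w$. Thus $\pi\le2/3$ if $w_0$ is large, and $\varepsilon\le Cu^2B^{-1/d}$, as required.

*The part $J_0<J\le p$.* For $p\ge p_0$, apply (A.10) with $\lambda=.1\log M$. Then $\bar J(e^\lambda-1)\le\lambda pM^{-.8}\le.42\lambda p$, so $P(J>p/2)\le M^{-.008p}$. For $p<p_0$, we have $P(J>0)\le\bar J\le p_0M^{-.9p/p_0}$. In both cases, $P(J>J_0)\le CM^{-cp}$.

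Further, $\log(e/\pi)\le1+u\log(eM)\le CuM^{cp/2}$, and $M^p=w^d$. By (A.14), this part is at most $(Cu^3w^{-c/2})^d$. Since $u\le1+\log w$, it is at most $.1$ if $w_0$ is large.

*The part $J>p$.* For $0\le i<d$,

$$P(J=g-i)=\binom gi\binom{\nu-g}{i}\Big/B_0\le\frac{(g\nu)^i}{(i!)^2B_0}.$$

By (A.14), this part is at most

$$\frac{(C_1u^2)^d}{\pi^dB_0}\sum_{i\ge0}\frac{(g\nu\pi)^i}{(i!)^2}\le30^{-d}\exp\big(2\sqrt{g\nu\pi}\big).$$

Here $g\nu\pi=u^2d^2M\pi\le30C_1u^4d^2/w\le d^2/4$ if $w_0$ is large. The contribution is then at most $(e/30)^d\le.1$.

Adding the three parts gives $E_0\Lambda^2\le1.96$, which proves (a). ∎

### Proof of Corollary 2

For $k<\min\{N/2,\,N-p-K\}$, Theorem 1 shows that $\mathrm{OR}_K$ has finite masking radius. It remains to show that $\rho_k=\infty$ for every $K$-protected identifier in the other cases.

Let $k\ge N/2$. For $\mathbf v\in\mathbb R^p$, form a sample from $\underline x_n^r$, its translate $\underline x_n^r+\mathbf v$, and $k-n$ arbitrary points. Let $\mathbf x$ be an unflagged point for this sample. Both the sample and its translate by $-\mathbf v$ contain $\underline x_n^r$. Hence $|\mathbf x|\le\rho_k$ and $|\mathbf x-\mathbf v|\le\rho_k$. As $\mathbf v$ is arbitrary, $\rho_k=\infty$.

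Now let $N-p-K\le k<N/2$, so that $1\le g\le p$. Because $\alpha<1$, there is a safe sample $\underline a$ in general position. Some nonsingular affine map sends $g$ of its points to $g$ regular observations. Choose a hyperplane through these observations. At least one point of the image of $\underline a$ lies outside it. Stretching the direction orthogonal to the hyperplane fixes the shared points and sends that point to infinity. By the merging argument for (A.7), $\rho_k=\infty$. ∎
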